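# With Three or More Bernoulli Arms, No Borel Condition Characterises Sub-linear Regret of Monotone Index Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalyanakrishnan describes sub-linear regret on Bernoulli bandits by two conditions, infinite exploration and greed in the limit, which must be verified on every bandit instance. We ask whether they can be replaced by a condition on the decision rule alone, built from limits, series and the like. With three or more arms they cannot, even for algorithms that maximise an index which is non-decreasing in the empirical mean. The indices giving sub-linear regret on all instances form a complete coanalytic set, which is therefore not Borel. No Borel condition even separates the indices that attain the Lai–Robbins bound on all instances from those that lack sub-linear regret on some instance.

In contrast, we give Borel criteria for such indices when there are two arms, and when the index is also non-increasing in the number of pulls. If the quantifier over instances is kept, we show that the characterisation extends to every regret rate and every algorithm.

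## 1 Stochastic Bandits and Index Algorithms

A bandit has arms $1,\dots,n$, where $n\ge2$, and arm $a$ gives Bernoulli rewards with mean $p_a$. As in [7], an *instance* is a point $I=(p_1,\dots,p_n)\in[0,1)^n$. In round $t=0,1,\dots$, an algorithm $L$ pulls an arm $a^t$, drawn from a distribution that depends on the history. Let $u_a^t$ be the *count* of arm $a$, that is, its number of pulls before round $t$. With $p_\star=\max_a p_a$ and $\Delta_a=p_\star-p_a$, the regret is
$$R^T_{L,I}=\sum_a\Delta_a\,\mathbb E_{L,I}[u_a^T].$$

Kalyanakrishnan [7] considers two conditions, which are versions of the "GLIE" requirement of Singh et al. [13].

- $C1(L,I)$: every count tends to infinity almost surely.
- $C2(L,I)$: the expected fraction of rounds that pull an empirically best arm tends to 1.

His theorem states that regret is $o(T)$ on all instances if and only if both conditions hold on all instances. (The necessity of $C2$ needs two qualifications, given in Section 5.1.)

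These conditions concern the algorithm's behaviour on a continuum of instances. One would prefer a condition that can be read off the algorithm, as "$\epsilon^t\to0$ and $\sum_t\epsilon^t=\infty$" can be for $\epsilon^t$-greedy sampling. The natural place to look for one is among index algorithms.

A *table* is a real function $g(x,u,t)$ of a rational $x\in[0,1]$ and integers $u\ge1$, $t\ge n$. Its algorithm first pulls each arm once. It then pulls an arm maximising the *index* $g(\hat p_a^t,u_a^t,t)$, where $\hat p^t_a$ is the empirical mean. Ties go to the lowest-numbered arm. The table is *monotone* if it is non-decreasing in $x$. It is *additive* if $g(x,u,t)=x+b(u,t)$ for some *bonus* $b$. For example, KL-UCB [5] is monotone and UCB1 [2] is additive.

Our main result, Theorem 1, is that for $n\ge3$ no Borel condition characterises sub-linear regret among monotone tables, or even among additive ones. The reason is that three arms can store one bit in the parities of their counts, and can act on it for a constant fraction of the horizon. Section 4 gives the improvements of [7] that remain possible.

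Sufficient conditions on indices have long been known [1, 4, 9], and Salomon et al. [12] study how the exploration function of UCB affects regret. We know of no earlier lower bound on the complexity of a necessary and sufficient condition for bandits. Our last step, coding trees by nested intervals, is standard in descriptive set theory [8]. The classical result of this kind is Mazurkiewicz's theorem that the everywhere differentiable functions do not form a Borel set [11].

## 2 Notation and Background

### 2.1 Random Variables and Constants

We draw each arm's rewards in advance on a *tape*, and write $\hat p_{a,u}$ for the average of the first $u$ entries of arm $a$'s tape. Summing Hoeffding's inequality over $u$ gives
$$\mathbb P\{\exists u\ge m:|\hat p_{a,u}-p_a|\ge\epsilon\}\le 2\Big(1+\frac1{2\epsilon^2}\Big)e^{-2m\epsilon^2}.\tag{1}$$
Likewise, the number of $u$ with $|\hat p_{a,u}-p_a|\ge\epsilon$ has finite expectation.

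Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$. We call $L$ *asymptotically optimal on $I$* if it meets the bound of Lai and Robbins [9]:
$$\limsup_{T\to\infty}\frac{R^T_{L,I}}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(p_a,p_\star)}.$$
Constants in $O(\cdot)$ may depend on the instance.

### 2.2 Conditions as Sets of Tables

A table has countably many entries, so the tables form a Polish space under entrywise convergence. The monotone tables and the additive tables are closed subspaces. We identify a condition with the set of tables satisfying it.

Any condition formed from the entries by arithmetic, comparisons, limits, series and quantifiers over countable sets is *Borel*. So is the requirement that $C1$ and $C2$ hold on a given countable set of instances, or on almost every instance. A condition of the form "there is an auxiliary real sequence satisfying a Borel requirement" is *analytic*. The existence of a suitable potential function is an example. Borel sets are analytic, and complements of analytic sets are *coanalytic*.

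A set is *coanalytic-hard* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map. Such a set is not analytic. If it is also coanalytic, it is *complete coanalytic*.

A *tree* is a set of finite sequences of natural numbers that is closed under taking prefixes. It is *well-founded* if it has no infinite branch. We topologise trees by pointwise convergence of their indicator functions, and use one classical result.

**Fact** ([8, Theorem 27.1]). *The well-founded trees form a complete coanalytic set.*

### 2.3 Interrupted Confidence Bound Algorithms

Let $d(x,y)$ be either $\mathrm{kl}(x,y)$ or $2(x-y)^2$. Put $\ell_t=\ln(1+t\ln^2t)$ and
$$g_d(x,u,t)=\sup\{y\ge x:\ u\,d(x,y)\le\ell_t\},$$
with $y\le1$ in the first case. The first table is KL-UCB. The second is additive, with bonus $\sqrt{\ell_t/(2u)}$. Both choices of $d$ satisfy
$$d(x,z)\ge d(x,y)+d(y,z)\qquad(0\le x\le y\le z<1),\tag{2}$$
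and the Chernoff bound $\mathbb P\{\hat p_{a,u}\le p_a,\ d(\hat p_{a,u},p_a)\ge c\}\le e^{-uc}$.

The next lemma is the usual analysis [10, Chapter 10], arranged so that it tolerates interruptions.

**Lemma 1.** *Suppose a table agrees with $g_d$ outside a set $P$ of rounds. Let $p_a<x<y<p_\star$. There is an integrable random variable $Z\ge0$ such that, for every $T\ge n$, arm $a$ is pulled at most $\ell_T/d(x,y)+Z$ times in the rounds $[0,T)\setminus P$.*

*Proof.* Fix an optimal arm $\star$. Let $Y$ count the rounds $t\ge n$ for which $g_d(\hat p_{\star,u},u,t)\le y$ for some $u$. This inequality implies $\hat p_{\star,u}\le y$ and $u\,d(\hat p_{\star,u},y)\ge\ell_t$. By (2) and the Chernoff bound,
$$\mathbb E[Y]\le\sum_{t\ge n}e^{-\ell_t}\sum_{u\ge1}e^{-u\,d(y,p_\star)}<\infty.$$
Let $N$ count the $u$ with $\hat p_{a,u}\ge x$, and put $Z=1+Y+N$.

At all but $Z$ of the pulls in question, arm $a$ has empirical mean below $x$ and index above $y$. Its count $u\ge1$ then satisfies $u\,d(x,y)\le\ell_T$. Different pulls occur at different counts, which gives the bound. □

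## 3 Non-existence of Borel Conditions

Throughout this section, $n\ge3$. We interrupt KL-UCB by rare *phases*. A phase tests whether $p_\star$ lies in a given interval. If it does, the algorithm avoids the optimal arm for the rest of the phase. The difficulty is to remember the outcome of the test, since an index sees only one arm's record and must be monotone in its empirical mean.

### 3.1 A Parity Trap

Fix $0<\alpha<\beta<1$ and a multiple $s$ of $4n$ with $s\ge16n^2$. Call an arm *large* if its current count is at least $s/n$, and *small* otherwise. Call it *even* or *odd* according to its count. From round $s$ onwards there is always a large arm.

**Definition 1.** The *phase* with parameters $(s,\alpha,\beta)$ consists of the $s/(2n)$ rounds beginning with round $s$. It comprises $2n$ cleaning rounds, two test rounds, and the *trap*, in that order. An arm with empirical mean $x$ has the following index.

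| Round | large, even | large, odd | small, even | small, odd |
|---|:-:|:-:|:-:|:-:|
| Cleaning | 1 | 2 | 0 | 2 |
| First test | $x$ | $x$ | $\beta$ | $\beta$ |
| Second test | $x$ | 2 | $-1$ | $\alpha$ |
| Trap, $t$ even | 2 | 0 | 1 | 0 |
| Trap, $t$ odd | 0 | 1 | 0 | 2 |

Every entry is non-decreasing in $x$. The trap begins in an even round and lasts at least $s/(4n)$ rounds.

**Lemma 2.** *Suppose every non-optimal arm has count below $s/(2n)$ at round $s$. Let $z$ be the highest empirical mean among the large arms at the first test.*

*(a) If $z\notin[\alpha,\beta]$, the trap pulls only optimal arms.*

*(b) If $z\in(\alpha,\beta)$ and the optimal arm is unique, the trap pulls only non-optimal arms.*

*Proof.* The phase has $s/(2n)$ rounds, so non-optimal arms stay small throughout it.

*Cleaning.* At round $s$ the counts sum to the even number $s$, so the number of odd arms is even. These arms are pulled first, once each. The remaining cleaning rounds come in pairs: a large arm is pulled, becomes the only odd arm, and is pulled again. Hence all arms are even at the first test.

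*Tests.* If the first test pulls a large arm, the second pulls it again.

Suppose instead that the first test pulls a small arm, which requires $z\le\beta$. Since $s/n$ is even, this arm remains small, and it is the only odd arm. The second test either pulls it again or pulls a large arm. The latter requires $z\ge\alpha$, and we then say that the trap is *sprung*.

Thus a sprung trap implies $z\in[\alpha,\beta]$. Conversely, the trap is sprung if $z\in(\alpha,\beta)$ and a small arm exists. If it is not sprung, all arms are even after the tests.

*Part (a).* The trap begins with all arms even. An even round pulls a large arm. This arm becomes the only odd one, so the next round pulls it again, and all arms are even once more. By induction only large arms are pulled, and these are optimal.

*Part (b).* The optimal arm is the only large arm, and the trap is sprung. It therefore begins in the following state:

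> the large arm is odd, one small arm is odd, and $n-2$ small arms are even.

Since $n-2\ge1$, an even round pulls a small even arm. There are then two small odd arms, and the next round pulls one of them. This restores the displayed state. By induction the large arm is never pulled. □

The proof does not depend on how ties are broken.

### 3.2 A Sequence of Traps

Let $J_1,J_2,\dots$ be closed subintervals of $(0,1)$ of positive length, and put $\eta_k=|J_k|/6$. Obtain $[\alpha_k,\beta_k]$ by removing length $\eta_k$ from each end of $J_k$. Starting from $s_0=1$, choose multiples $s_k$ of $4n$ with
$$s_k\ge\max\{16n^2,\ \eta_k^{-4},\ \exp(s_{k-1}^2)\}.\tag{3}$$
The phases with parameters $(s_k,\alpha_k,\beta_k)$ are disjoint.

For a set $D$ of positive integers, let $g^D$ be the monotone table that runs phase $k$ for each $k\in D$ and equals KL-UCB in all other rounds.

**Lemma 3.** *On every instance, $g^D$ has the following properties.*

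*(a) If $p_\star\in J_k$ for only finitely many $k\in D$, it is asymptotically optimal.*

*(b) If the optimal arm is unique and $p_\star$ lies in the middle third of $J_k$ for infinitely many $k\in D$, its regret is not $o(T)$.*

*(c) It satisfies $C1$.*

*Proof.* Let $B_k$ be the union of two events:

- some non-optimal arm has count at least $s_k/(2n)$ at round $s_k$;
- $|\hat p_{a,u}-p_a|\ge\eta_k$ for some arm $a$ and some $u\ge s_k/n$.

All phases before phase $k$ end by round $2s_{k-1}\le2\sqrt{\ln s_k}$. For a non-optimal arm $a$, Lemma 1 therefore gives $u_a^{s_k}\le O(\ln s_k)+Z$. By Markov's inequality, the first event has probability $O(1/s_k)$. By (1) and (3), the second has probability at most $2n(1+\sqrt{s_k})e^{-2\sqrt{s_k}/n}$. Hence
$$\mathbb P\{B_k\}=O(1/s_k).\tag{4}$$
If $k\in D$ and $B_k$ does not occur, then Lemma 2 applies. Every large arm is optimal, so $|z-p_\star|<\eta_k$.

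(a) Let $s_k\le T<s_{k+1}$ with $k$ large. If $k\in D$, then $p_\star\notin J_k$, so outside $B_k$ we have $z\notin[\alpha_k,\beta_k]$. By Lemma 2(a) and (4), the expected number of non-optimal pulls in phase $k$ is at most
$$2n+2+s_k\,\mathbb P\{B_k\}=O(1).$$
Earlier phases contain at most $2\sqrt{\ln T}$ rounds. So for $p_a<x<y<p_\star$, Lemma 1 gives
$$\mathbb E[u_a^T]\le\frac{\ell_T}{\mathrm{kl}(x,y)}+2\sqrt{\ln T}+O(1).$$
Divide by $\ln T$ and let $T\to\infty$. Then let $x\downarrow p_a$ and $y\uparrow p_\star$.

(b) For each of the given $k$, outside $B_k$ we have $z\in(\alpha_k,\beta_k)$. By Lemma 2(b), at least $s_k/(4n)$ non-optimal pulls occur before round $2s_k$. With (4), this gives
$$\limsup_{T\to\infty}\frac{R^T}{T}\ge\frac1{8n}\min_{a:\Delta_a>0}\Delta_a>0.$$

(c) For large $k$, all rounds in $[s_k/2,s_k)$ use KL-UCB, and some arm is pulled at least $s_k/(2n)$ times in them. At the last of these pulls, its index is at most $p_\star+o(1)$ almost surely, by Pinsker's inequality and the strong law. No arm has a higher index in that round. An arm with bounded count would have KL-UCB index tending to $1>p_\star$, so almost surely there is no such arm. □

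Taking all the phases, with intervals centred at one point and shrinking to it, gives a first example.

**Corollary 1.** *For $n\ge3$ and every $x\in(0,1)$, some monotone table is asymptotically optimal whenever $p_\star\ne x$, but lacks sub-linear regret on every instance whose unique optimal arm has mean $x$.*

Hence any set of test instances that certifies sub-linear regret for monotone tables must contain an instance for every value of $p_\star\in(0,1)$.

### 3.3 Additive Bonuses

An additive table can compare only differences of empirical means. We therefore test a gap instead of $p_\star$. Estimating the gap costs slightly more than logarithmic regret.

**Lemma 4.** *Let $f$ be non-decreasing with $f(T)/\ln T\to\infty$, and let $J_1,J_2,\dots$ be as above. There are additive tables $\tilde g^D$, each entry of which depends on the membership in $D$ of at most one integer, with the following properties on every instance.*

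*(a) If each gap $\Delta_a$ lies in $J_k$ for only finitely many $k\in D$, the regret is $O(f(T))$.*

*(b) If the optimal arm is unique and, for infinitely many $k\in D$, all non-zero gaps lie in the middle third of $J_k$, the regret is not $o(T)$.*

*Proof.* Outside the phases, use $g_d$ with $d(x,y)=2(x-y)^2$. Put $M_k=2\lceil2\eta_k^{-2}\ln s_k\rceil$. In addition to (3), take $s_k$ so large that
$$M_k\le f(s_k),\qquad nM_k+2n+2\le s_k/(4n).$$
Keep the length of phase $k$, and make three changes to it.

1. Begin with $nM_k$ extra rounds, in which the bonus is 2 for counts below $M_k$ and 0 otherwise. These end at an even round with every count at least $M_k$.
2. In cleaning and trap rounds, let the bonus be twice the entry in Definition 1.
3. In the order of the columns of Definition 1, let the bonuses be $(0,0,\beta_k,\beta_k)$ in the first test and $(0,2,-2,\alpha_k)$ in the second.

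A bonus advantage of 2 outweighs any difference of empirical means. So the parity arguments of Lemma 2 are unchanged. Under its hypothesis, an unsprung trap pulls only optimal arms, and a sprung trap pulls only non-optimal arms if the optimal arm is unique. The trap still has at least $s_k/(4n)$ rounds.

Replace the second event in $B_k$ by the event that $|\hat p_{a,u}-p_a|\ge\eta_k/2$ for some $a$ and some $u\ge M_k$. By (1), its probability is at most $2n(1+2\sqrt{s_k})s_k^{-2}$. Thus (4) still holds. Outside $B_k$, at both tests, $z-\hat p_a^t$ is within less than $\eta_k$ of $\Delta_a$ for every small arm $a$.

If arm $a$ springs the trap, then $z-\hat p_a^t\le\beta_k$ at the first test and $z-\hat p_a^t\ge\alpha_k$ at the second. Outside $B_k$ this implies $\Delta_a\in J_k$. In case (a), for large $k$, phase $k$ therefore contributes at most $nM_k+O(1)$ expected non-optimal pulls. This is $O(f(T))$ for $T\ge s_k$. For $s_k\le T<s_{k+1}$, all other rounds contribute $O(\ln T)$, as in Lemma 3.

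In case (b), for each of the given $k$ and outside $B_k$, all these differences lie in $(\alpha_k,\beta_k)$. The first test pulls a small arm and the second pulls the large arm. The trap is sprung, and we conclude as in Lemma 3(b). □

### 3.4 Final Result

**Theorem 1.** *Let $n\ge3$, and let $\mathcal C$ be a set of tables, each of which has sub-linear regret on all instances. Suppose that one of the following holds.*

*(a) $\mathcal C$ contains every monotone table that is asymptotically optimal on all instances.*

*(b) For some non-decreasing $f$ with $f(T)/\ln T\to\infty$, $\mathcal C$ contains every additive table with regret $O(f(T))$ on all instances.*

*Then $\mathcal C$ is coanalytic-hard, and so is neither Borel nor analytic. In particular, the monotone tables with sub-linear regret on all instances form a complete coanalytic set, and so do the additive ones.*

*Proof.* Assign a closed interval $J_\sigma$ of positive length to every finite sequence $\sigma$ of natural numbers. The empty sequence receives $[1/4,3/4]$. The one-term extensions of $\sigma$ receive pairwise disjoint subintervals of the middle third of $J_\sigma$. Two of these intervals meet only if one sequence is a prefix of the other.

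Enumerate the sequences as $\sigma_1,\sigma_2,\dots$, and set $J_k=J_{\sigma_k}$. For a tree $\mathcal T$, let $D(\mathcal T)=\{k:\sigma_k\in\mathcal T\}$. The maps
$$\mathcal T\mapsto g^{D(\mathcal T)}\qquad\text{and}\qquad\mathcal T\mapsto\tilde g^{D(\mathcal T)}$$
are continuous, since each table entry depends on the membership of at most one sequence. Use the first map in case (a) and the second in case (b).

Suppose $\mathcal T$ is well-founded. For any real $p$, the sequences $\sigma\in\mathcal T$ with $p\in J_\sigma$ form a chain. This chain is finite, because otherwise it would give an infinite branch. By Lemma 3(a) or Lemma 4(a), the table belongs to $\mathcal C$.

Suppose $\mathcal T$ has an infinite branch. The nested compact intervals along it have a common point $p$, which lies in the middle third of each of them. On the instance $(p,0,\dots,0)$, the optimal mean and all non-zero gaps equal $p$. By Lemma 3(b) or Lemma 4(b), the regret is not $o(T)$, so the table is outside $\mathcal C$.

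The preimage of $\mathcal C$ is therefore exactly the set of well-founded trees. By the Fact, $\mathcal C$ is coanalytic-hard.

For the last assertion, apply (a), and (b) with $f(T)=\sqrt T$. Each $R^T$ is a Borel function of the table and the instance, so the pairs for which $R^T/T\not\to0$ form a Borel set. Its projection onto the tables is analytic. Hence the two sets in question are coanalytic. □

Thus every Borel or analytic condition that is sufficient for sub-linear regret excludes some monotone table that attains the Lai–Robbins bound on all instances.

## 4 Necessary and Sufficient Conditions That Do Exist

The trap uses a third arm, and its index can rise when an arm's count rises. We show that each feature is needed for sub-linear regret to be non-Borel among monotone tables. We then turn to faster rates.

### 4.1 Two Arms

For tapes $X$ and $Y$, write $X\succeq Y$ if every partial sum of $X$ is at least the corresponding partial sum of $Y$. The coupling below is of the kind used to prove monotonicity of bandit allocation rules in [3].

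**Theorem 2.** *Let $n=2$ and let $g$ be monotone.*

*(a) If $g$ has sub-linear regret, or is asymptotically optimal, on a dense set of instances, then it has the same property on all instances.*

*(b) It has sub-linear regret on all instances if and only if, on every pair of eventually periodic tapes with different frequencies of ones, the arm with the lower frequency receives $o(T)$ pulls. This condition is Borel.*

*Proof.* We first show that
$$X_1\succeq Y_1\ \text{ and }\ X_2\preceq Y_2\quad\Longrightarrow\quad u_2^t(X)\le u_2^t(Y)\ \text{ for all }t.\tag{5}$$
The inequality could first fail only after a round $t\ge2$ in which it is an equality. The counts of arm 1 then agree as well. In that round, arm 1's index is at least as high under $X$ as under $Y$, and arm 2's index is no higher. So if arm 2 is pulled under $X$, it is also pulled under $Y$. This proves (5). The same holds with the arms exchanged, so we may take arm 1 to be the better arm below.

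(a) Let $I'$ satisfy $p_2<p_2'<p_1'<p_1$. Coupling the tapes entrywise and using (5) gives $\mathbb E_I[u_2^T]\le\mathbb E_{I'}[u_2^T]$. Choose $I'$ in the dense set. For asymptotic optimality, also let $I'\to I$.

(b) Assume the tape condition, and choose rationals $p_2<r_2<r_1<p_1$. Let $Y_1$ consist of $N$ zeros followed by a fixed periodic tape of frequency $r_1$. Let $Y_2$ consist of $N$ ones followed by a fixed periodic tape of frequency $r_2$. By the strong law, almost surely the random tapes satisfy $X_1\succeq Y_1$ and $X_2\preceq Y_2$ for some $N$. By (5), $u_2^T/T\to0$ almost surely, and hence in expectation.

Conversely, suppose the condition fails on tapes $Y_1,Y_2$ with frequencies $r_1>r_2$. Take $r_2<p_2<p_1<r_1$. The $u$-th partial sum of $Y_1$ is at least $r_1u-C$ for a constant $C$, while $\sup_u u(\hat p_{1,u}-r_1)$ is finite almost surely. Requiring a sufficiently long initial run of zeros therefore shows that $X_1\preceq Y_1$ with positive probability. Symmetrically, and independently, $X_2\succeq Y_2$ with positive probability. On both events $u_2^T(X)\ge u_2^T(Y)$ for all $T$, so the regret is not $o(T)$.

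There are countably many pairs of eventually periodic tapes, and each imposes a Borel condition on $g$. □

### 4.2 Indices That Do Not Increase with the Count

First we observe that $C1$ is never the source of the difficulty. Let $\mathcal L$ be the space of all algorithms. It is a countable product of simplices, one for each history, and so is compact. The map from tables to $\mathcal L$ is Borel.

**Lemma 5.** *Each of the following is a countable union of closed subsets of $\mathcal L$:*

*(a) the algorithms that violate $C1$ on some instance;*

*(b) the algorithms with $\liminf_T R^T_{L,I}/T>0$ on some instance.*

*Proof.* Counts are non-decreasing in time. So $L$ is in the first set exactly when, for some integer $j\ge1$, there is an $I\in[0,1-1/j]^n$ with
$$\mathbb P_{L,I}\{\min_au_a^T\le j\}\ge1/j\quad\text{for all }T.$$
For the second set, replace this requirement by "$R^T_{L,I}\ge T/j$ for all $T\ge j$". The probability of a finite history is continuous in $(L,I)$. For each $j$, the pairs $(L,I)$ in question therefore form a compact set, whose projection is closed. □

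**Theorem 3.** *Let $n\ge2$, and let $g$ be non-decreasing in $x$ and non-increasing in $u$. Then $g$ has sub-linear regret on all instances if and only if it satisfies $C1$ on all instances and, for all rationals $0\le x<y\le1$ and $0<\epsilon<1/2$, the rounds $t$ with*
$$g(y,\ t-\lfloor\epsilon t\rfloor,\ t)>g(x,\ \lfloor\epsilon t\rfloor,\ t)\tag{6}$$
*have density 1. This condition is Borel.*

*Proof.* Assume sub-linear regret on all instances. By [7, Lemma 1], a violation of $C1$ on one instance causes linear regret on some instance. So $C1$ holds everywhere.

Take an instance with $x<p_1=\dots=p_{n-1}<p_n<y$, and consider the event
$$a^t=n,\qquad u_n^t\ge t-\lfloor\epsilon t\rfloor,\qquad\hat p_n^t\le y,\qquad\hat p_1^t\ge x.$$
By sub-linear regret and $C1$, its probability averaged over $t<T$ tends to 1. It therefore has positive probability for a set of $t$ of density 1. On this event $u_1^t\le\lfloor\epsilon t\rfloor$. Also, arm $n$ has a strictly higher index than arm 1, since ties favour arm 1. The two monotonicity assumptions give (6).

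Conversely, assume the stated condition. Fix an instance, a non-optimal arm $a$, and rationals $p_a<x<y<p_\star$. By $C1$, all empirical means converge almost surely. Consider a sufficiently late round satisfying (6). If $u_a^t\ge\lfloor\epsilon t\rfloor$, an optimal arm has count at most $t-\lfloor\epsilon t\rfloor$, and its index exceeds that of $a$.

Hence arm $a$ is pulled in only $o(T)$ of the rounds $t<T$ with $u_a^t\ge\lfloor\epsilon t\rfloor$. It is pulled in at most $\epsilon T$ of the others. Since $\epsilon$ is arbitrary, $u_a^T/T\to0$ almost surely, and hence in expectation.

The condition is Borel by Lemma 5(a). □

### 4.3 Every Rate of Regret

If we keep the quantifier over instances, the rate $o(T)$ in [7] can be replaced by any other. In this subsection algorithms are arbitrary, and optimal arms may be tied.

Give unpulled arms empirical mean 0, and put $m^t=\max_a\hat p_a^t$. For $\delta>0$, define
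$$\mathit{doubt}^t_\delta=\sum_a\exp\big(-u_a^t\,\mathrm{kl}(\hat p_a^t,\ m^t+\delta)\big),\qquad\mathit{lag}^t_\delta=\mathbf 1\{\hat p^t_{a^t}<m^t-\delta\},$$
with $\mathit{doubt}^t_\delta=0$ if $m^t+\delta\ge1$. Let $\mathit{doubt}_\delta(T)$ and $\mathit{lag}_\delta(T)$ be their sums over $t<T$. The first measures a shortage of exploration, and the second a shortage of greed. The exponential weights, without $\delta$, are those used for sampling by Honda and Takemura [6].

**Theorem 4.** *Let $n\ge2$ and $f\ge1$. An algorithm has regret $O(f(T))$ on all instances if and only if, on all instances and for all $\delta>0$,*
$$\mathbb E[\mathit{doubt}_\delta(T)]=O(f(T))\qquad\text{and}\qquad\mathbb E[\mathit{lag}_\delta(T)]=O(f(T)).$$
*If $f(T)\to\infty$, the same holds with $o$ in place of $O$.*

*Proof.* As in [7], the probability of a history $h$ of length $t$ factorises over the arms. It depends on $p_a$ only through the factor
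$$\exp\big(-u_a^t\,\mathrm{kl}(\hat p_a^t,p_a)\big).\tag{7}$$
Call a round *accurate* if the pulled arm has been pulled before and its empirical mean is within $\delta/2$ of its mean. The expected number of other rounds is finite.

*Necessity.* Fix $I$, $\delta$ and an arm $b$. Let $y=\min\{p_b+\delta/2,\ (1+p_b)/2\}$. For $a\ne b$, put
$$w_a^t=\begin{cases}\exp(-u_a^t\,\mathrm{kl}(\hat p_a^t,y)),&\hat p_a^t<y,\\ 1,&\hat p_a^t\ge y.\end{cases}$$
Consider an accurate round that pulls $b$. Then $m^t+\delta\ge y$. If also $\mathit{lag}_\delta^t=1$, some $a\ne b$ has $\hat p_a^t\ge y$. Using Pinsker's inequality for arm $b$, we get
$$\mathit{doubt}_\delta^t+\mathit{lag}_\delta^t\le e^{-2\delta^2u_b^t}+2\sum_{a\ne b}w_a^t.$$
The first term has a bounded sum over the pulls of $b$. It remains to bound
$$W=\sum_{t<T}\mathbb E_I[\mathbf 1\{a^t=b\}\,w_a^t].$$

If $p_a>p_b$, then $W\le R^T_{L,I}/\Delta_b$. Otherwise, form $I'$ by raising $p_a$ to $y$. By (7), $\mathbb P_I\{h\}\,w_a^t\le\mathbb P_{I'}\{h\}$. This is immediate when $\hat p_a^t<y$, and otherwise follows from $\mathrm{kl}(\hat p_a^t,p_a)\ge\mathrm{kl}(\hat p_a^t,y)$. Consequently
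$$W\le\mathbb E_{I'}[u_b^T]\le R^T_{L,I'}/(y-p_b).$$

*Sufficiency.* Fix $I$, a non-optimal arm $b$ and an optimal arm $a$. Put $\delta=\Delta_b/4$ and $y=p_b+3\delta$. By compactness, there is a finite set $G\subset(0,1)$ such that each $x\in[0,y]$ has some $z\in G$ with $\mathrm{kl}(x,z)\le\mathrm{kl}(y,p_\star)$. Form $I_z$ by changing $p_a$ to $z$.

Consider an accurate round that pulls $b$ and has $\mathit{lag}_\delta^t=0$. Then $\hat p_a^t<m^t+\delta\le y$. By (2), for some $z\in G$,
$$\mathrm{kl}(\hat p_a^t,p_\star)\ge\mathrm{kl}(\hat p_a^t,y)+\mathrm{kl}(y,p_\star)\ge\mathrm{kl}(\hat p_a^t,m^t+\delta)+\mathrm{kl}(\hat p_a^t,z).$$
By (7), the preceding history satisfies $\mathbb P_I\{h\}\le\sum_{z\in G}\mathbb P_{I_z}\{h\}\,\mathit{doubt}^t_\delta$. Summing over histories and rounds,
$$\mathbb E_I[u_b^T]\le O(1)+\mathbb E_I[\mathit{lag}_\delta(T)]+\sum_{z\in G}\mathbb E_{I_z}[\mathit{doubt}_\delta(T)].$$

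Each direction uses finitely many instances, none depending on $T$. Both versions of the theorem follow. □

Taking $f(T)=1+\ln T$ gives necessary and sufficient conditions for logarithmic regret. By Theorem 1(a), these too have no Borel equivalent among monotone tables when $n\ge3$.

## 5 Discussion

### 5.1 Linear Regret and the Absence of Sub-linear Regret

The proof that $C2$ is necessary [7, Lemma 3] needs two qualifications. First, it uses uniqueness of the optimal arm: with ties, an empirically inferior arm can be optimal. The margin $\delta$ in Theorem 4 avoids this restriction.

Second, the lemma concludes that regret is at least a constant times $T$ for all large $T$. What its argument gives is that regret is not $o(T)$. The tables of Lemma 3(b) show the difference. They satisfy $C1$ and lack sub-linear regret, so they violate $C2$. Yet their regret is $O(\ln T)$ along the horizons $T=s_k$.

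This distinction is where the complexity lies. By Lemma 5(b), having $\liminf_TR^T/T=0$ on all instances is a countable intersection of open conditions on the algorithm. By Theorem 1, replacing the lower limit by a limit makes the property non-Borel.

### 5.2 Algorithms with Unrestricted Memory

An algorithm that sees the whole history needs no parity trap. At round $s$, it can take a most-pulled arm and let $z$ be its empirical mean. It then avoids that arm throughout the phase if $z\in[\alpha,\beta]$, and pulls it throughout otherwise. The conclusions of Lemma 2 are immediate, even for $n=2$. The proofs of Lemma 3 and Theorem 1(a) therefore apply in $\mathcal L$ for every $n\ge2$. The difference between two and three arms arises only when attention is restricted to monotone indices.

For additive tables, our separation needs $f(T)/\ln T\to\infty$. We have not determined whether it holds for $f(T)=\ln T$.

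## References

[1] R. Agrawal. Sample mean based index policies with O(log n) regret for the multi-armed bandit problem. *Advances in Applied Probability* 27, 1995.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

[3] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62, 2015.

[4] W. Cowan and M. N. Katehakis. Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

[5] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[6] J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning* 85, 2011.

[7] S. Kalyanakrishnan. Necessary and sufficient conditions for achieving sub-linear regret in stochastic multi-armed bandits. Note, November 2019.

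[8] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] S. Mazurkiewicz. Über die Menge der differenzierbaren Funktionen. *Fundamenta Mathematicae* 27, 1936.

[12] A. Salomon, J.-Y. Audibert and I. El Alaoui. Regret lower bounds and extended Upper Confidence Bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827.

[13] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38, 2000.
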